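\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Optimal SQ Lower Bounds for Massart Halfspaces\\ under a Known Marginal}
\author{Claude}
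\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces in $\R^M$ with $\eta$-Massart noise can be learned efficiently to error $\eta+\e$, and Nasser and Tiegel proved that efficient statistical query (SQ) algorithms cannot go below $\eta$. In their hard instances, however, the distribution of the unlabeled examples gives the target away. We ask whether the barrier remains when the learner knows this distribution exactly.

It does. We exhibit a single explicit marginal under which, for every $\eta\in(0,1/2]$, error $\eta-1/\poly(M)$ has superpolynomial SQ complexity, even if only an $M^{-o(1)}$ fraction of the examples is noisy. Earlier lower bounds for a fixed marginal only excluded error $\OPT+o(1)$. Under our marginal the first improvement on $\eta$ has complexity exactly $M^{\Theta(\log\log M)}$, and improving on $\eta$ by a constant has complexity $M^{\widetilde\Theta(\log M)}$.

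The construction also shows that beating $\eta$ for degree-$d$ polynomial threshold functions under the standard Gaussian on $\R^n$ has SQ complexity $n^{\Theta(d^2)}$, that the transition in the Tsybakov model lies at $1-\alpha=\Theta(1/\log M)$, and that weak recovery of the target halfspace becomes SQ-hard at $\eta=1/3$.
\end{abstract}

\tableofcontents

\section{Introduction}

A halfspace is a function $f(x)=\sign\ip{w,x}$ on $\R^M$, where $\sign 0=1$. To learn it, we are given access to a distribution $D$ of examples $x$ with noisy labels $y\in\{-1,1\}$, and we look for a hypothesis $h$ whose error $\err(h)=\Prob_D[h(x)\ne y]$ is small. Such a problem has two unknowns: the marginal distribution of $x$, and the rule that produces $y$ from $x$. This paper asks which of the two is responsible for the computational limits under the following kind of noise~\cite{MN06}.

\begin{definition}
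Let $0<\eta\le1/2$. A distribution $D$ on $\R^M\times\{-1,1\}$ is an \emph{$\eta$-Massart halfspace} if, for some halfspace $f$, the flipping probability $\eta(x)=\Prob[y\neq f(x)\mid x]$ is at most $\eta$ for all $x$. We write $\OPT=\E\eta(x)$, which is the least error of any hypothesis.
\end{definition}

\paragraph{The barrier at $\eta$.}
For every marginal, error $\eta+\e$ is achievable in polynomial time \cite{DGT19,CKMY20,DKT21}. This can be far from $\OPT$, but there is good evidence that nothing better is possible. Most of it concerns statistical query (SQ) algorithms~\cite{Kea98}, which see $D$ only through approximate expectations. Diakonikolas and Kane~\cite{DK20} showed that efficient SQ algorithms have error $\Omega(\eta)$ even when $\OPT=o(1)$. Nasser and Tiegel~\cite{NT22} sharpened this to exactly $\eta$. The bound $\Omega(\eta)$ was extended to all polynomial-time algorithms in~\cite{DKMR22}, assuming subexponential hardness of Learning with Errors.

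\paragraph{Where does the hardness come from?}
In all three lower bounds the target is specified by a hidden direction $v$, and the marginal is built from a distribution that is Gaussian in every direction orthogonal to $v$ and non-Gaussian along $v$. So the marginal determines $v$ up to sign, and a learner who knows the marginal has only two candidate targets to compare. These instances are hard because an \emph{unsupervised} problem is hard.

This leaves room for an appealing possibility. Perhaps for each marginal there is a good representation of the data, which may be expensive to find but needs no labels, and in which Massart noise is harmless. We therefore ask:
\begin{center}
\emph{Can an SQ learner beat $\eta$ if it knows the marginal exactly?}
\end{center}
This is the distribution-specific SQ model. It covers learners that use unlimited unlabeled data and unlimited computation, provided that they use the labels through averages.

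\paragraph{Known lower bounds for a fixed marginal.}
Superpolynomial SQ lower bounds for Massart halfspaces are known under the uniform distribution on the cube~\cite{CKMY20} and under the Gaussian~\cite{DKKTZ22}. They concern error $\OPT+o(1)$, and they have to: under both marginals, error $\OPT+\e$ takes polynomial time for every constant $\e$~\cite{KKMS08}. To our knowledge it had not been excluded that the same is true of the SQ complexity under \emph{every} fixed marginal. For adversarial labels a fixed marginal does suffice for strong hardness, since parities are close to low-degree threshold functions~\cite{Dan16}. But there the wrong labels are wrong with probability one, which Massart noise forbids.

\subsection{Results}

We say that an SQ algorithm has \emph{complexity} $T$ if it makes at most $T$ queries, each of tolerance at least $1/T$. Our marginal $\mu_M$ is the law of a fixed list of monomials in about $\log^2M$ independent Gaussians (Definition~\ref{def:marginal}). It depends on nothing but $M$. The main result answers the question in the negative; Theorem~\ref{thm:full} is the quantitative form.

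\begin{theorem}[Informal version]\label{thm:main}
Let $\eta\in(0,1/2]$ and $\zeta=M^{-o(1)}$. No SQ algorithm of complexity $\poly(M)$ learns $\eta$-Massart halfspaces with marginal $\mu_M$ to error $\eta-1/\poly(M)$. This holds even if the flipping probability is $\eta$ on a set of mass at most $\zeta$ and is zero elsewhere.
\end{theorem}

Under this marginal we can also say what it costs to go below $\eta$. There are two different superpolynomial scales.

\begin{theorem}\label{thm:regimes}
Fix $\eta\in(0,1/2]$ and $0<\e<\eta/2$. For $\eta$-Massart halfspaces with marginal $\mu_M$ and $\OPT\le\eta/2$:
\begin{enumerate}
\item error $\eta+1/M$ has SQ complexity $\poly(M)$;
\item the least $T$ such that complexity $T$ suffices for error $\eta-1/T$ is $M^{\Theta(\log\log M)}$;
\item error $\eta-\e$ has SQ complexity between $M^{\Omega(\log M/(\log\log M)^2)}$ and $M^{O(\log M)}$.
\end{enumerate}
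\end{theorem}

We add three comments.
\begin{itemize}
\item The range of $\zeta$ improves on~\cite{NT22} even for unknown marginals. The bound there requires $\log(1/\zeta)=O(\log M/(\log\log M)^3)$. Ours excludes complexity $M^K$, for any given $K$, already with an inverse-polynomial fraction $\zeta=M^{-\kappa(K)}$ of noisy examples.
\item One feature of~\cite{NT22} does not carry over. For constant $\zeta$, their instances resist improvements on $\eta$ as small as $M^{-\Theta(\log M/(\log\log M)^3)}$. Item 2 shows that this is false under $\mu_M$.
\item The lower bounds are unconditional, but they apply to SQ algorithms only. The upper bounds in Theorem~\ref{thm:regimes} count queries and tolerance, not running time.
\end{itemize}

The construction has three further consequences, proved in Section~\ref{sec:consequences}. The first is about polynomial threshold functions (PTFs) under the Gaussian distribution itself. Massart noise for PTFs is defined as for halfspaces.

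\begin{corollary}\label{cor:ptf}
Let $\zeta\le1/e$, let $d$ be even and at least a large constant times $\log(1/\zeta)$, and let $n\ge d^4$. Learning degree-$d$ PTFs under $N(0,I_n)$ with $\eta$-Massart noise to error $\eta-e^{-d}$ has SQ complexity $n^{\Omega(d^2/\log(1/\zeta))}$, even if $\OPT\le\eta\zeta$.
\end{corollary}

For constant $\e$, error $\eta+\e$ costs $n^{O(d)}$ by linearization, and error $\OPT+\e$ costs $n^{O(d^2)}$ \cite{KOS08,Kan11}. So passing below $\eta$ by a constant squares the exponent.

Next consider Tsybakov noise~\cite{Tsy04} with parameter $\alpha\in(0,1)$. Here $\eta(x)\le1/2$ and
\begin{equation}\label{eq:tsy}
\Prob[1-2\eta(x)\le t]\le A\,t^{a}\quad\text{for all }0<t\le1,\qquad\text{where }a=\frac{\alpha}{1-\alpha}.
\end{equation}
We fix $A\ge1$ and let $\alpha$ depend on $M$. (This normalization differs from that of~\cite{NT22} by a factor $2^a$ in $A$, which keeps the condition satisfiable as $\alpha\to1$.) In~\cite{NT22} it is shown that a constant advantage over guessing is SQ-hard for $a\le(\log M)^{1-\Omega(1)}$. We locate the transition.

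\begin{corollary}\label{cor:tsy}
There is an absolute constant $C$ such that, for large $M$, under \eqref{eq:tsy} and any marginal, error $\frac12(1-M^{-C/a})+\frac2M$ is achievable in polynomial time. Conversely, for every $K\ge1$ there is $\kappa>0$ such that, for large $M$, no SQ algorithm of complexity $M^K$ achieves error $\frac12(1-M^{-\kappa/a})-\frac1M$, even under $\mu_M$.
\end{corollary}

Thus a constant advantage becomes possible at $1-\alpha=\Theta(1/\log M)$, and vanishing error requires $1-\alpha=o(1/\log M)$. Finally, one may want to recover $f$ rather than predict $y$. The threshold is then no longer $\eta$.

\begin{corollary}\label{cor:clean}
Fix $0<\eta\le1/3$. The least disagreement $\Prob[h(x)\ne f(x)]$ that an SQ algorithm of polynomial complexity can guarantee under $\mu_M$ is $\frac{\eta}{1-\eta}\pm o(1)$. Hence for $\eta\ge1/3$ no such algorithm guarantees disagreement $\frac12-\Omega(1)$.
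\end{corollary}

\section{Techniques}

We keep the outer frame of \cite{DK20,NT22}. A PTF in few variables is a halfspace in its monomials, and a dependence on a hidden direction is SQ-hard to detect if it is invisible to low-degree polynomials~\cite{DKS17}. We take $z$ \emph{exactly} Gaussian and let $\E[y\mid z]=g(\ip{v,z})$. With $c=1-2\eta$, we then need a function $g\colon\R\to[-1,1]$ with three properties:
\begin{enumerate}
\item $|g|\ge c$, and $g$ has the sign of a polynomial $p$ of degree $d$;
\item $|g|=1$ on an interval $I=[-R,R]$ that carries most of the Gaussian mass;
\item $g-c$ is almost orthogonal to all polynomials of degree at most $k$, for some $k$ much larger than $d$.
\end{enumerate}
The first two make the instance Massart with small $\OPT$. The third makes the labels look like independent coins of mean $c$, against which no hypothesis has error below $\eta$.

\paragraph{Choosing the target.}
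The algorithms for Massart noise minimize an asymmetric absolute-value loss. We use such a loss to choose the target. Let $p$ be the monic polynomial of degree $d$ that minimizes $\int_I(|p|-cp)\,d\gamma$, where $\gamma$ is the Gaussian measure. The optimality condition says that, on $I$, the function $\sign p-c$ is orthogonal to all polynomials of degree less than $d$. Put $g=\sign p$ on $I$ and $g=c$ elsewhere.

This step is classical: it is an instance of Markov's moment problem~\cite{KN77}. Step functions with about as many vanishing moments as jumps were used for agnostic lower bounds in~\cite{DKZ20}. On its own the step is useless here, because the learner can afford all polynomials of degree $d$.

\paragraph{From $d$ moments to $d^2/R^2$.}
The gain comes from solving the moment problem on a short interval. Against the Gaussian weight, a polynomial $P$ of degree $k$ oscillates at frequency $O(\sqrt k)$. On $I$ it is therefore within
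\[
s=\bigl(O(R\sqrt k)/d\bigr)^d
\]
of its Taylor polynomial of degree $d-1$, relative to its norm. Since $g-c$ is supported on $I$, its $d$ exactly vanishing moments yield about $d^2/R^2$ approximately vanishing ones. If $d$ and the number of variables are both of order $\log M$, then $s$ can be as small as $M^{-\Omega(\log\log M)}$. This gives Theorem~\ref{thm:main}.

\paragraph{Exact moments.}
For the quasi-polynomial bound the tolerance must be far below $s$, so we remove the remaining error by changing $g$ outside $I$. As in \cite{DFTWW15,DKPZ21,DKKTZ22} we use duality. What it requires here is that a polynomial of degree $k$ cannot have all but a $2^{-O(d)}$ fraction of its mass inside $I$. This follows from the same Taylor estimate. Some room has to be left for the correction: as long as $g-c$ has the sign of $p$, it cannot be orthogonal to $p$. We make room by raising $c$ by about $s$.

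\subsection{Comparison with \cite{NT22}}

In~\cite{NT22} the two classes live on two combs of very thin intervals along $v$. Near the origin, one comb is a tiny translate of the other. The classes are hard to tell apart because the translation is superpolynomially small, and they are disjoint because the teeth are thinner still. Both facts rely on a marginal that is concentrated on the teeth. One could fill the gaps with noisy positive examples until the marginal is Gaussian. But the teeth would then carry negligible mass, and $\OPT$ would be essentially $\eta$.

In our instance the two classes tile $I$ with no gaps. First-order cancellation across a tiny distance is replaced by cancellation of order $d$ across all of $I$. All densities are bounded, so the large $\chi^2$-divergences that~\cite{NT22} has to absorb do not arise.

\section{Preliminaries}

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure on $\R$ and $G$ for its density. Norms and expectations of univariate functions refer to $\gamma$.

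A statistical query of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$, and any number within $\tau$ of $\E_Dq$ is a valid answer. An algorithm achieves a given error on a class of instances if, for every instance and all valid answers, its output has at most that error with probability at least $2/3$. It may depend on the marginal in an arbitrary way.

The lower bounds use one external fact, Freud's Markov--Bernstein inequality.

\begin{fact}[\cite{Fre77}; see also \cite{LL94}]\label{fact:freud}
There is an absolute constant $C_F\ge1$ such that $\|P'\|_1\le C_F\sqrt k\,\|P\|_1$ for all univariate polynomials $P$ of degree at most $k$.
\end{fact}

The upper bounds use three more.

\begin{fact}[\cite{Tyl87}; see also \cite{For02}]\label{fact:forster}
If a distribution on $\R^m$ gives mass zero to every proper subspace, then there is an invertible matrix $B$ such that $u=Bx/\|Bx\|$ satisfies $\E uu^{\mathsf T}=I_m/m$.
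\end{fact}

\begin{fact}[\cite{CW01}]\label{fact:cw}
A nonzero polynomial $p$ of degree at most $d$ in independent standard Gaussians satisfies $\Prob[|p|\le u\|p\|_2]\le O(d\,u^{1/d})$ for all $u>0$.
\end{fact}

\begin{fact}[\cite{KOS08,Kan11}]\label{fact:kane}
Under a standard Gaussian, every degree-$d$ PTF is within $L^2$-distance $\e$ of a polynomial of degree $O(d^2/\e^4)$.
\end{fact}

\section{Hardness Result}

We begin with the marginal.

\begin{definition}\label{def:marginal}
Let $M$ be large, $L=\log M$ and $N=\lfloor L^2\rfloor$. Call a pair $(n,d)$ of positive integers \emph{admissible} if $n\le N$, $d\le L$ and $\binom{n+d}{d}\le\sqrt M$. Let $\Phi\colon\R^N\to\R^M$ list, once each, the monomials that have degree at most $d$ and involve only $z_1,\dots,z_n$ for some admissible $(n,d)$. There are at most $N\sqrt M\le M$ of them, and the remaining coordinates are set to zero. We let $\mu_M$ be the law of $\Phi(z)$ for $z\sim N(0,I_N)$.
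\end{definition}

Since $(N,1)$ is admissible, $\Phi(z)$ determines $z$. We use this to identify examples with points $z\in\R^N$.

\begin{theorem}\label{thm:full}
There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$ and $0<\zeta\le1/e$, and suppose that
\[
\rho:=\frac{\log M}{\log(1/\zeta)}\ge C .
\]
Consider the $\eta$-Massart halfspaces with marginal $\mu_M$ whose flipping probability vanishes outside a set of mass at most $\zeta$. In particular, $\OPT\le\eta\zeta$.
\begin{enumerate}
\item[(a)] Let $\tau=M^{-(\log\rho)/C}$. No SQ algorithm of complexity $1/\tau$ achieves error $\eta-\tau$, even if $\eta(x)\in\{0,\eta\}$ for all $x$.
\item[(b)] Let $\sigma=M^{-1/(4\log\rho)}$. No SQ algorithm of complexity $M^{\rho/(C\log^2\rho)}$ achieves error $\eta-\sigma$.
\end{enumerate}
\end{theorem}

If $\zeta=M^{-o(1)}$ then $\rho\to\infty$, so part (a) implies Theorem~\ref{thm:main}. Taking $\zeta=1/e$ in (a) and (b) gives the lower bounds of Theorem~\ref{thm:regimes}. The hard instances have the following form.

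\begin{definition}[Hidden direction in the labels]
For $g\colon\R\to[-1,1]$ and a unit vector $v\in\R^N$, let $D^g_v$ be the distribution of $(z,y)$ in which $z\sim N(0,I_N)$ and $y\in\{-1,1\}$ has $\E[y\mid z]=g(\ip{v,z})$.
\end{definition}

The next lemma is a version of the standard correlation argument \cite{BFJKMR94,DKS17}. It is proved in Appendix~\ref{app:sq}.

\begin{lemma}\label{lem:sq}
Let $k,m\ge1$ and $N\ge2m+1$ be any integers, and let $\binom{k+m}{m}^{-1/8}\le\theta\le1/30$. Suppose that $g\colon\R\to[-1,1]$ and $c\in[0,1]$ satisfy $|\E[(g-c)P]|\le\nu\|P\|_2$ for all polynomials $P$ of degree at most $k$. Consider an SQ algorithm that makes at most $1/\theta$ queries of tolerance at least $\nu+\theta$. Then there are a unit vector $v$, supported on the first $2m+1$ coordinates, and valid answers for $D_v^g$ such that with probability at least $2/3$ the output $h$ satisfies
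\begin{equation}\label{eq:uncorrelated}
\bigl|\E\bigl[h(z)\bigl(g(\ip{v,z})-c\bigr)\bigr]\bigr|\le\nu+\theta .
\end{equation}
In that event, $\err(h)\ge(1-c-\nu-\theta)/2$.
\end{lemma}

The function $g$ comes from the following proposition, which we prove in Section~\ref{sec:hard}. Let $C_0=4000\,e\,C_F$.

\begin{proposition}\label{prop:hard}
Let $-1\le b<c<1$, let $k$ be a positive integer, let $0<R\le\sqrt k$, and put $I=[-R,R]$. Let $d\ge2$ be even and suppose that
\[
s:=\bigl(C_0R\sqrt k/d\bigr)^d\le1 .
\]
Then there are a polynomial $p$ of degree $d$ that is positive outside $I$, and a function $r\colon\R\to[-s,s]$ that vanishes on $I$, with the following property. If
\[
g_0(t)=\begin{cases}1&\text{for }t\in I\text{ with }p(t)\ge0,\\ b&\text{for }t\in I\text{ with }p(t)<0,\\ c&\text{for }t\notin I,\end{cases}
\]
then $\E[(g_0-r-c)P]=0$ for every polynomial $P$ of degree at most $k$.
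\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Write $\lambda=\log(1/\zeta)\ge1$, so that $C\le\rho=L/\lambda\le L$. Throughout, $C$ is large compared with $C_0$. Let $R=\sqrt{2\lambda}$, so that $\gamma(\R\setminus I)\le e^{-R^2/2}=\zeta$.

We will choose $d$ and $m$ with $(2m+1,d)$ admissible. For $v$ as in Lemma~\ref{lem:sq}, the polynomial $p(\ip{v,z})$ is then a linear function of $\Phi(z)$. So $f=\sign p(\ip{v,z})$ is a halfspace in $\R^M$, and $D_v^g$ has marginal $\mu_M$. The flipping probability at a point with $\ip{v,z}=t$ is $(1-g(t)\sign p(t))/2$.

\medskip\noindent\emph{Part (a).}
Let $d$ be the largest even integer not exceeding $L/3$, so that $d\ge L/4$. Put $m=d/2$ and $k=\lceil d\sqrt\rho\,\rceil$. The pair $(d+1,d)$ is admissible because $\binom{2d+1}{d}\le4^d\le\sqrt M$. Also $R^2=2L/\rho\le k$. Let $\theta=\rho^{-d/32}$. We have
\[
\binom{k+m}{m}\ge\Bigl(\frac km\Bigr)^m\ge\rho^{d/4}=\theta^{-8}
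\qquad\text{and}\qquad
\frac{R^2k}{d^2}\le\frac{4\lambda\sqrt\rho}{d}\le\frac{16}{\sqrt\rho}.
\]
The second bound gives $s\le(4C_0\rho^{-1/4})^d\le\theta$.

Apply Proposition~\ref{prop:hard} with $b=-1$ and $c=1-2\eta$, and take $g=g_0$. The flipping probability is $0$ for $t\in I$ and $\eta$ for $t\notin I$. For $P$ of degree at most $k$,
\[
|\E[(g-c)P]|=|\E[rP]|\le s\|P\|_2 ,
\]
so Lemma~\ref{lem:sq} applies with $\nu=\theta$. Since $\theta\le M^{-(\log\rho)/128}\le\tau/2$, it covers every algorithm of complexity $1/\tau$. It gives $\err(h)\ge\eta-\theta>\eta-\tau$.

\medskip\noindent\emph{Part (b).}
We may assume that $\sigma\le\eta$, as errors are nonnegative. Let $d$ be the largest even integer not exceeding $L/(2\log\rho)$, so that $d\ge L/(4\log\rho)$. Put
\begin{equation}\label{eq:k}
k=\Bigl\lfloor\frac{d^2}{2e^2C_0^2\lambda}\Bigr\rfloor
\end{equation}
and $m=k$. Then $s\le e^{-d}\le\sigma$ and $k=\Theta(L\rho/\log^2\rho)$. In particular $k\ge L\ge R^2$. The number $n=2k+1$ is at most $N$, and $k/d\le\rho/(2e^2C_0^2)$. Therefore
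\[
\binom{n+d}{d}\le\Bigl(\frac{e(n+d)}{d}\Bigr)^d\le\rho^d\le\sqrt M ,
\]
and $(n,d)$ is admissible.

Apply Proposition~\ref{prop:hard} with $b=-1$ and $c=1-2\eta+\sigma$, and take $g=g_0-r$. On $I$ there is no noise. Outside $I$ we have $p>0$ and $1-2\eta\le g\le1-2\eta+2\sigma\le1$, so the flipping probability lies in $[0,\eta]$. Since $\binom{2k}{k}\ge2^k$, Lemma~\ref{lem:sq} applies with $\nu=0$ and
\[
\theta=2^{-k/8}=M^{-\Theta(\rho/\log^2\rho)}<\sigma .
\]
It shows that algorithms of complexity $1/\theta$ have $\err(h)\ge\eta-\sigma/2-\theta/2>\eta-\sigma$.
\end{proof}

\subsection{Hard Distributions}\label{sec:hard}

We now prove Proposition~\ref{prop:hard}, keeping its notation and assumptions. The first step finds $p$.

\begin{lemma}\label{lem:markov}
There is a polynomial $p$ of degree $d$, positive outside $I$, for which $\E[(g_0-c)Q]=0$ whenever $Q$ is a polynomial of degree less than $d$.
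\end{lemma}

\begin{proof}
On monic polynomials of degree $d$, consider
\[
J(p)=\int_I\bigl((1-c)\max(p,0)+(c-b)\max(-p,0)\bigr)\,d\gamma .
\]
Both coefficients are positive. So $J$ is continuous and bounded below by a multiple of a norm, and it attains its minimum at some $p$. Let $\deg Q<d$. Since $p$ has finitely many zeros, dominated convergence gives
\[
0=\frac{d}{du}J(p+uQ)\Big|_{u=0}=\int_I(g_0-c)Q\,d\gamma=\E[(g_0-c)Q].
\]

Suppose that $p$ changes sign in $(-R,R)$ only at $t_1,\dots,t_j$, where $j<d$. One of the polynomials $Q=\pm\prod_i(t-t_i)$ has the sign of $p$ almost everywhere on $I$. So does $g_0-c$, and the integral above is positive, a contradiction. Hence all $d$ roots of $p$ lie in $(-R,R)$. As $p$ is monic of even degree, it is positive outside $I$.
\end{proof}

The second step needs two estimates for polynomials, proved in Appendix~\ref{app:moments}. Let
\[
\delta=\bigl(2eC_FR\sqrt k/d\bigr)^d\qquad\text{and}\qquad W=250^d .
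\]
By the choice of $C_0$ we have $8W\delta\le2000^d\delta=s\le1$.

\begin{lemma}\label{lem:taylor}
If $\deg P\le k$ and $Q$ is the Taylor polynomial of $P$ at $0$ of order $d-1$, then $\int_{-2R}^{2R}|P-Q|\,d\gamma\le\delta\|P\|_1$.
\end{lemma}

\begin{lemma}\label{lem:remez}
If $\deg Q<d$, then $\int_I|Q|\,d\gamma\le W\int_R^{2R}|Q|\,d\gamma$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take $p$ from Lemma~\ref{lem:markov}. Let $\deg P\le k$, let $Q$ be as in Lemma~\ref{lem:taylor}, and write $X=\int_{\R\setminus I}|P|\,d\gamma$. We pass from $P$ to $Q$ on $I$, move to $[R,2R]$ by Lemma~\ref{lem:remez}, and pass back to $P$. This gives
\[
\|P\|_1\le X+\delta\|P\|_1+W\bigl(X+\delta\|P\|_1\bigr)\le2WX+\tfrac14\|P\|_1 ,
\]
and so $\|P\|_1\le4WX$. The function $g_0-c$ is supported on $I$, bounded by $2$, and orthogonal to $Q$. Hence
\[
|\E[(g_0-c)P]|=|\E[(g_0-c)(P-Q)]|\le2\delta\|P\|_1\le8W\delta X\le sX .
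\]

Regard the polynomials of degree at most $k$ as a subspace of $L^1(\R\setminus I,\gamma)$. We have shown that the functional $P\mapsto\E[(g_0-c)P]$ has norm at most $s$ on this subspace. By the Hahn--Banach theorem it is represented by a function $r$ on $\R\setminus I$ with $|r|\le s$. Extend $r$ by zero on $I$. Then $\E[(g_0-c)P]=\E[rP]$ for all $P$ of degree at most $k$, as required.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

Here we prove the upper bounds of Theorem~\ref{thm:regimes}. The method of removing one good region at a time is that of \cite{DGT19,DKT21}. We give the details because they are short when the marginal is known. In this section, norms refer to $\mu_M$.

\begin{lemma}\label{lem:region}
Let $V$ be a known space of square-integrable functions, of dimension at most $M$, that vanish outside a set $S$. Let $|c|\le1$ and $0<\beta\le1$. Suppose that some $F\in V$ with $\|F\|_2\le1$ has $\E[yF-c|F|]\ge\beta$. Then an SQ algorithm of complexity $\poly(M/\beta)$ finds $U\subseteq S$ and $h\colon U\to\{-1,1\}$ with $\E[(yh-c)\one_U]\ge\beta^2/64$.
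\end{lemma}

\begin{proof}
Let $(F_i)$ be an orthonormal basis of $V$. Clipping $F_i$ to $[-H,H]$ changes $\E[yF_i]$ by at most $1/H$. So one query of tolerance $\poly(\beta/M)$ estimates $\E[yF_i]$ to within $\beta/(4\sqrt M)$. As $\E|F|$ is known, these queries determine $\E[yF-c|F|]$ to within $\beta/4$ on the whole unit ball of $V$. Maximizing the estimate yields an $F$ in the unit ball with
\[
\frac\beta2\le\E[yF-c|F|]=\int_0^\infty\Delta(u)\,du,\qquad\text{where }\Delta(u)=\E\bigl[(y\sign F-c)\one_{|F|>u}\bigr].
\]
By Chebyshev's inequality $|\Delta(u)|\le2/u^2$, so the range $u>8/\beta$ contributes at most $\beta/4$. Hence $\Delta(u)\ge\beta^2/32$ for some $u$.

The sets $\{|F|>u\}$ are nested subsets of $S$. We can therefore pick $O(1/\beta^2)$ of them so that each of the others differs from a picked one by mass at most $\beta^2/512$. Query $\Delta$ on the picked sets with tolerance $\beta^2/256$. Output the set with the largest answer, together with $h=\sign F$.
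\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:regimes}]
Discard the zero coordinates of $\Phi$. A nonzero polynomial vanishes on a Gaussian null set, so every proper subspace now has mass zero. The target is $\sign p(z)$ for a nonzero polynomial $p$ in the span of the listed monomials, and $\deg p\le L$.

\emph{Item 1.} We show more generally that, for any set $S_0$ and any $0<\xi<1$, complexity $\poly(M/\xi)$ suffices to find $h$ with
\begin{equation}\label{eq:eta}
\Prob[h(x)\neq y,\ x\in S_0]\le\eta\,\mu_M(S_0)+2\xi .
\end{equation}
Let $S\subseteq S_0$ be the part not yet classified, and suppose that $\mu_M(S)\ge\xi$. Take $B$ from Fact~\ref{fact:forster} for $\mu_M$ conditioned on $S$. Let $V$ consist of the functions $F_w(x)=\one_S(x)\ip{w,Bx}/\|Bx\|$. For a suitable unit vector $w$, the function $F_w$ has the sign of the target on $S$. Moreover $|F_w|\le1$, so $\E|F_w|\ge\E F_w^2\ge\xi/M$. With $c=1-2\eta-\xi$ we obtain
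\[
\E[yF_w-c|F_w|]\ge\xi\E|F_w|\ge\xi^2/M .
\]
Lemma~\ref{lem:region} now classifies a subset of $S$ of mass $\Omega(\xi^4/M^2)$ with conditional error at most $\eta+\xi/2$. Repeat until less than $\xi$ mass remains, and label the rest arbitrarily. This proves \eqref{eq:eta}.

\emph{Item 2.} Let $V$ be the span of the listed monomials, $F=p/\|p\|_2$ and $c=1-2\eta$. By Fact~\ref{fact:cw}, $\Prob[|F|\le u]\le1/4$ for some $u=L^{-O(L)}=M^{-O(\log\log M)}$ that does not depend on $p$. Thus
\[
\E[yF-c|F|]=2\E\bigl[(\eta-\eta(x))|F|\bigr]\ge2u\Bigl(\eta-\OPT-\frac\eta4\Bigr)\ge\frac{\eta u}{2}=:\beta .
\]
Lemma~\ref{lem:region} gives $U$ and $h$ with $\Prob[h(x)\ne y,\ x\in U]\le\eta\,\mu_M(U)-\beta^2/128$. Apply \eqref{eq:eta} to the complement of $U$ with $\xi=\beta^2/512$. The total error is at most $\eta-\beta^2/256$, and the complexity is $\poly(M/\beta)$.

\emph{Item 3.} Fix a small constant $\xi>0$. By Fact~\ref{fact:kane}, every halfspace $f'$, viewed as a function of $z$, is within $\xi$ in $L^2$ of its projection onto the polynomials of degree at most $k=O(L^2/\xi^4)$. That space has dimension $\binom{N+k}{k}\le2^{N+k}=M^{O(\log M)}$. Estimate the correlations of $y$ with an orthonormal basis of it, as in Lemma~\ref{lem:region}. This determines $\E[yf']$ to within $2\xi$ for all $f'$ at once. The halfspace with the best estimate has error $\OPT+O(\xi)$, which is at most $\eta-\e$ for small $\xi$.
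\end{proof}

\section{Consequences}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:ptf}]
Let $\lambda=\log(1/\zeta)$ and $R=\sqrt{2\lambda}$, and define $k$ by \eqref{eq:k}. Then $s\le e^{-d}$. Since $d/\lambda$ is large, $k\ge16d\ge R^2$. We may assume that $e^{-d}\le\eta$. Choose $g$ as in the proof of Theorem~\ref{thm:full}(b), with $\sigma=e^{-d}$. Then $D_v^g$ is a degree-$d$ PTF with $\eta$-Massart noise and $\OPT\le\eta\zeta$.

Use Lemma~\ref{lem:sq} in $\R^n$ with $m=\lfloor(n-1)/2\rfloor$ and $\nu=0$. From $n\ge d^4$ we get $m/k\ge\sqrt n$, and so $\binom{k+m}{m}\ge n^{k/2}$. We may thus take $\theta=n^{-k/16}<e^{-d}$. The lemma shows that algorithms of complexity $n^{k/16}$ have error greater than $\eta-e^{-d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tsy}]
For every $\eta<1/2$ and every marginal, the polynomial-time learner of~\cite{DKT21} reaches error $\eta+1/M$ with probability $9/10$ from $M^{C_1}$ samples, where $C_1\ge1$ is absolute. Let $C=C_1+1$ and $\eta=\frac12(1-M^{-C/a})$. By \eqref{eq:tsy}, lowering each flipping probability to $\min(\eta(x),\eta)$ changes $D$ by at most $AM^{-C}$ in total variation, and the result is an $\eta$-Massart halfspace. So when run on $D$, the learner has error at most $\eta+1/M+AM^{-C}\le\eta+2/M$ with probability at least $9/10-A/M$.

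For the converse, fix a constant $\rho$ so large that Theorem~\ref{thm:full}(a) applies with $\tau\le M^{-K}$. Let $\kappa=1/\rho$ and $\zeta=M^{-\kappa}$, and define $\eta$ by $1-2\eta=\zeta^{1/a}$. In the hard instances, $1-2\eta(x)$ equals $\zeta^{1/a}$ on a set of mass at most $\zeta$ and equals $1$ elsewhere. So the probability in \eqref{eq:tsy} is zero for $t<\zeta^{1/a}$, at most $\zeta\le t^a$ for $\zeta^{1/a}\le t<1$, and at most $A$ for $t=1$. The instances therefore satisfy \eqref{eq:tsy}, and the theorem excludes error $\eta-\tau\ge\eta-1/M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clean}]
Wherever $h\ne f$, the hypothesis errs with probability at least $1-\eta$. Hence $\Prob[h\ne f]\le\err(h)/(1-\eta)$, and item 1 of Theorem~\ref{thm:regimes} gives the upper bound. (Its proof makes no assumption on $\OPT$.)

For the lower bound, repeat the proof of Theorem~\ref{thm:full}(a) with $\zeta=e^{-\sqrt L}$ and with $b=-(1-2\eta)$ in place of $b=-1$. The negative examples now have flipping probability $\eta$, so the instance is still $\eta$-Massart. On $I$ we have $g=\eta+(1-\eta)f$, and outside $I$ the two sides differ by $2\eta\le1$. Together with \eqref{eq:uncorrelated} and $c=1-2\eta$, this gives
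\[
(1-\eta)\E[fh]\le\E[(g-\eta)h]+\zeta\le(1-3\eta)\E[h]+2\theta+\zeta\le1-3\eta+o(1).
\]
Therefore $\Prob[h\ne f]=\frac12(1-\E[fh])\ge\frac{\eta}{1-\eta}-o(1)$. For $\eta>1/3$, use the instances for $\eta=1/3$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sq}}\label{app:sq}

Write $g-c=\varphi+\psi$, where $\varphi$ is the projection onto the polynomials of degree at most $k$. Then $\|\varphi\|_2\le\nu$ and $\|\psi\|_2\le2$. Put $\psi_v(z)=\psi(\ip{v,z})$, and let $\widehat\psi_j$ be the coefficients of $\psi$ in the orthonormal Hermite basis. For unit vectors $v,w$,
\[
|\E[\psi_v\psi_w]|=\Bigl|\sum_{j>k}\widehat\psi_j^{\,2}\ip{v,w}^j\Bigr|\le4|\ip{v,w}|^k .
\]
Now let $v,w$ be independent and uniform on the unit sphere of $\R^{2m+1}$. Then
\[
\E\ip{v,w}^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{2j+1+2m}\le\prod_{j=0}^{k-1}\frac{j+1}{j+1+m}=\binom{k+m}{m}^{-1}\le\theta^8 .
\]
Fix $\chi\colon\R^N\to[-1,1]$, and let $z'$ be an independent copy of $z$. By Cauchy--Schwarz,
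\[
\E_v\bigl(\E_z[\chi\psi_v]\bigr)^2=\E_{z,z'}\Bigl[\chi(z)\chi(z')\,\E_v[\psi_v(z)\psi_v(z')]\Bigr]\le\Bigl(\E_{v,w}\bigl(\E_z[\psi_v\psi_w]\bigr)^2\Bigr)^{1/2}\le4\theta^4 .
\]
So by Markov's inequality, all but a $4\theta^2$ fraction of the vectors $v$ satisfy $|\E[\chi\psi_v]|\le\theta$, and hence
\begin{equation}\label{eq:test}
\bigl|\E\bigl[\chi(z)\bigl(g(\ip{v,z})-c\bigr)\bigr]\bigr|\le\nu+\theta .
\end{equation}

Let $D_0$ be the distribution in which $y$ has mean $c$ and is independent of $z\sim N(0,I_N)$. Every query can be written as $q(z,y)=q_0(z)+y\,q_1(z)$ with $|q_1|\le1$. Since $D_0$ and $D_v^g$ have the same marginal, the expectations of $q$ under them differ by the left side of \eqref{eq:test} with $\chi=q_1$. Define an oracle for $D_v^g$ that answers with the expectation under $D_0$ whenever this is valid, and with the true expectation otherwise.

Fix the coins of the algorithm and run it with exact answers from $D_0$. Its queries and its output $h$ give at most $1/\theta+1\le2/\theta$ functions $\chi$, none of which depends on $v$. With probability at least $1-8\theta\ge2/3$ over $v$, all of them satisfy \eqref{eq:test}. In that case the run with our oracle is identical to this one, and $h$ satisfies \eqref{eq:uncorrelated}. Averaging over the coins gives a single $v$ for which this happens with probability at least $2/3$. Finally, \eqref{eq:uncorrelated} implies $\E[yh]\le c+\nu+\theta$, and $\err(h)=(1-\E[yh])/2$. \qed

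\section{Moment Bounds}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
The density $G$ decreases on $[0,\infty)$. So for $0\le t\le2R$, Taylor's formula gives
\[
|P(t)-Q(t)|\,G(t)\le\int_0^t\frac{(t-u)^{d-1}}{(d-1)!}\,|P^{(d)}(u)|\,G(u)\,du .
\]
Integrate over $t$, exchange the order of integration, and add the symmetric bound for $t\le0$. This yields
\[
\int_{-2R}^{2R}|P-Q|\,d\gamma\le\frac{(2R)^d}{d!}\,\|P^{(d)}\|_1 .
\]
Applying Fact~\ref{fact:freud} $d$ times gives $\|P^{(d)}\|_1\le(C_F\sqrt k)^d\|P\|_1$. The claim follows from $d!\ge(d/e)^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
For $u\in[0,1]$, interpolate $Q$ at the nodes $t_j=R+R(j+u)/d$, where $0\le j<d$. These lie in $[R,2R]$. On $I$, the $j$-th Lagrange basis polynomial is bounded in absolute value by
\[
\frac{(3R)^{d-1}}{(R/d)^{d-1}\,j!\,(d-1-j)!}\le\frac{(6d)^{d-1}}{(d-1)!}\le(6e)^{d-1}.
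\]
Thus $|Q(t)|\le(6e)^{d-1}\sum_j|Q(t_j)|$ for $t\in I$. Averaging over $u$ and integrating over $t$ gives
\[
\int_I|Q|\,dt\le2d\,(6e)^{d-1}\int_R^{2R}|Q|\,dt .
\]
Passing to the Gaussian weight costs a factor of at most $G(0)/G(2R)=e^{2R^2}$. The assumptions $R\le\sqrt k$ and $s\le1$ imply $R^2\le R\sqrt k\le d$. So the total factor is at most $2d\,(6e)^{d-1}e^{2d}\le(12e^3)^d\le250^d$.
\end{proof}

\end{document}
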